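\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\alg}{\textsf{CHORUS}}

\begin{document}

\title{CHORUS: Trading Local Samples for Transmit Power in Non-Convex Over-the-Air Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (OTA-FL) algorithms such as CHARLES let clients do more local work when their channels are weak. We ask how much transmit power local samples can replace, over all protocols. The task is to reach excess risk $\epsilon$, in the worst case over bounded smooth non-convex losses on the unit ball of $\mathbb{R}^d$, when every local risk is within $\zeta\le\epsilon$ of the global risk. The uplink has Rayleigh block fading and imperfect channel state information (CSI) of fixed quality. The downlink, shared randomness and local processing are free, and the dimension and the number of rounds are at least polylogarithmic. For clients with arbitrary sample counts and powers, we determine the achievable region up to polylogarithmic factors. For $m$ clients with equal powers and $\tau$ samples each, let $\kappa=d^2/(\tau\epsilon^2)+d\zeta/\epsilon$. When $\log(md)\lesssim\kappa\lesssim d/\log^2(1/\epsilon)$, the least normalized energy per client is $d/m^2+\kappa$, up to a factor $O(\log^2(1/\epsilon))$. In this range, more samples lower the second term, but more clients do not. The converse holds even with perfect CSI. The matching algorithm, \alg, makes the clients agree on one model and then transmit it in unison. Its local running time is exponential in $d$.
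\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL), clients train a common model while their data stay local \cite{mcmahan}. Over a wireless network, the clients can transmit at the same time and let the channel add their signals \cite{nazer,amiri}. This approach, over-the-air FL (OTA-FL), saves bandwidth. It can also save power: $m$ aligned signals arrive with $m^2$ times the power of one.

When power is still too scarce, it is natural to substitute local work for it. Yang et al.\ \cite{acpc} adapt the number of local stochastic gradient steps to the power budget. The CHARLES algorithm of Mao et al.\ \cite{charles} adapts it to an imperfect estimate of the channel, so that a client in a deep fade takes more steps. These papers bound the error of particular algorithms. They leave open how much power local work can replace, which clients should do that work, and whether imperfect channel state information (CSI) changes the answer.

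We answer these questions for non-convex risk minimization, with local work measured by the number of samples that a client draws. The difficulty is specific to non-convex losses. Each client may find a good model, but different clients find different ones, and their average may be poor. To obtain the factor $m^2$, the clients have to agree on what to send. We determine the energy cost of that agreement. Our contributions, in the model of Section~\ref{sec:model}, are as follows.

\begin{itemize}
\item We characterize, up to polylogarithmic factors at fixed CSI quality, the sample counts and energies with which worst-case excess risk $\epsilon$ can be reached. The result covers heterogeneity $\zeta\le\epsilon$, with polylogarithmic or larger dimension and number of rounds (Theorem~\ref{thm:region}).

\item We prove a converse for all interactive, nonlinear protocols, even with perfect CSI (Theorem~\ref{thm:converse}). For symmetric clients with $\tau$ samples each, in the range of Corollary~\ref{cor:sym}, the power gain over a lone client is
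\[
\min\{m^2,\ \tau\epsilon^2/d,\ \epsilon/\zeta\}
\]
up to logarithmic factors. It can be far below $m^2$.

\item We propose \alg{} (channel-aware hashing for over-the-air unison selection), which attains the region using only noisy channel phases at the clients and no CSI at the server. For i.i.d.\ data we also obtain the optimal sample allocation up to logarithmic factors. It assigns the most samples to the client with the strongest link (Corollary~\ref{cor:alloc}).
\end{itemize}

The results are information-theoretic. A client that takes $\tau$ single-sample gradient steps uses at most $\tau$ samples, so the converse applies to local steps. \alg, however, processes its samples in exponential time. Also, our criterion is excess risk, whereas \cite{charles} bounds the gradient norm. The converse makes no claim about finding stationary points.

\begin{table*}[t]
\caption{Comparison with related work.}
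\label{tab:related}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Work} & Losses & Uplink & Criterion & Type of result\\ \hline
CHARLES \cite{charles} & non-convex & fading, imperfect CSI & gradient norm & bound for one algorithm\\ \hline
Jha \cite{jha} & convex & Gaussian & excess loss & limits of first-order protocols\\ \hline
Bun et al.\ \cite{bun} & finite classes & none & excess risk & samples for agreement without communication\\ \hline
\textbf{This paper} & non-convex & fading, imperfect CSI & excess risk & sample--power region up to logarithms\\ \hline
\end{tabular}
\end{table*}

\section{Related Work}\label{sec:related}

OTA-FL with imperfect CSI has been studied further since \cite{charles}. Yao et al.\ \cite{yao} analyze truncated channel inversion, Ma et al.\ \cite{ma} optimize transmit and receive coefficients, and Wen et al.\ \cite{wen} dispense with instantaneous CSI. These works design and analyze specific schemes. Limits for convex first-order optimization over Gaussian channels are proved in \cite{jmt,jha} from bounds on the total information that reaches the server. In our setting, such a cut-set argument gives only the term $d/m^2$.

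The closest work in learning theory concerns replicability \cite{ilps}, which asks that two runs on independent samples return the same model. Bun et al.\ \cite{bun} achieve this with a number of samples quadratic in the logarithm of the class size, by combining the exponential mechanism \cite{mt} with correlated sampling. Quadratic lower bounds appear in \cite{bun,hopkins}. This is the zero-communication end of our trade-off. Agreement on a random string with the help of communication is studied in \cite{gr}.

\alg{} is assembled from known ideas: the sampler just mentioned, the Poisson matching lemma \cite{la}, random binning \cite{sw}, cooperation through feedback \cite{cl}, and the gradual recruitment of relays \cite{my}. The converse uses the information-complexity method for planted coordinates \cite{bjks,jayram,shamir,bgmnw} and a change of measure familiar from adaptive data analysis \cite{dwork}. Its prior on the risks is in the spirit of lower bounds for private selection \cite{su}. To our knowledge, the region itself and the lower bound on the energy of an individual client are new. Table~\ref{tab:related} summarizes the comparison.

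\section{System Model}\label{sec:model}

\subsection{Federated Learning Model}

There are $m$ clients and one server. Models lie in the closed unit ball $\mathbb{B}\subset\mathbb{R}^d$, and the loss $f(\x,\xi)$ is known to everyone. Client $i$ draws $\tau_i\ge1$ samples from an unknown distribution $\mc{X}_i$. For fixed weights $\alpha_i\ge0$ with sum one, the local and global risks are
\[
F_i(\x)=\Ex_{\xi\sim\mc{X}_i}f(\x,\xi),\qquad F(\x)=\sum_{i\in[m]}\alpha_iF_i(\x).
\]
The server outputs $\widehat\x\in\mathbb{B}$. It \emph{succeeds} if $F(\widehat\x)\le\min_{\mathbb{B}}F+\epsilon$. Throughout, $0<\epsilon\le1/100$. The symbols $c,c_1,C,C_0,C_1,C_2$ denote positive absolute constants.

\subsection{Communication Model}

We use the block fading uplink of \cite{charles}. In round $t\in[T]$, client $i$ sends $\z_t^i\in\mathbb{C}^d$ and the server receives
\[
\y_t=\sum_{i\in[m]}h_t^i\z_t^i+\w_t,\qquad \|\z_t^i\|^2\le P_i .
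\]
Path loss and noise power are absorbed into $P_i>0$, so that $h_t^i\sim\mc{CN}(0,1)$ and $\w_t\sim\mc{CN}(\mathbf 0,\mathbf I_d)$. Define the energy of a client, the total energy, and the \emph{joint energy} of a set $S$ by
\[
E_i=TP_i,\quad E_\Sigma=\sum_iE_i,\quad E(S)=\Big(\sum_{i\in S}\sqrt{E_i}\Big)^2 .
\]

Client $i$ sees an estimate $\hh_t^i$ of its channel. The pairs $(h_t^i,\hh_t^i)$, the noise vectors and the data are mutually independent. The law of each pair is known and does not depend on $t$. The CSI quality is
\[
\gamma=\min_i\gamma_i,\qquad \gamma_i=\Ex\,\mathrm{Re}\big(h_t^ie^{-\mathrm{j}\arg\hh_t^i}\big)\le1,
\]
and we assume $\gamma>0$. An independent additive $\mc{CN}(0,\widetilde\sigma^2)$ estimation error gives $\gamma=\frac12\sqrt{\pi/(1+\widetilde\sigma^2)}$.

The downlink is error-free, and all parties share unlimited randomness. In a \emph{protocol}, $\z_t^i$ may be any function of client $i$'s samples and CSI, the randomness, and $\y_1,\dots,\y_{t-1}$. The output is any function of the received signals and the randomness.

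\section{The \alg{} Algorithm}\label{sec:alg}

\alg{} selects a single model and spreads it through growing groups of clients. Each group transmits coherently to inform the next, and the last group informs the server. The order is set by the \emph{ambiguity}
\begin{equation}\label{eq:kappa}
\kappa_i=\frac{d^2}{\tau_i\epsilon^2}+\frac{d\zeta}{\epsilon},
\end{equation}
where $\zeta$ bounds $|F_i-F|$. Roughly, $\kappa_i$ is the number of bits that client $i$ lacks to identify a model selected from the true risk.

\subsection{Agreeing on a Model}

Let $D=d\ln(5/\epsilon)$ and $\beta=80D/\epsilon$. Fix an $\epsilon/2$-net $\mc{N}\subset\mathbb{B}$ with $|\mc{N}|\le e^D$. Client $i$ computes its empirical risk $\widehat F_i$ and the distribution
\[
q_i(u)\propto\exp(-\beta\widehat F_i(u)),\qquad u\in\mc{N}.
\]
Using shared i.i.d.\ standard exponentials $(e_u)$, it ranks $\mc{N}$ in increasing order of $e_u/q_i(u)$. Given nested groups $S_0\subseteq\dots\subseteq S_n$, the algorithm proceeds as follows.
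\begin{enumerate}
\item In stage $0$, a leader sends a hash of its first-ranked model. If no leader is appointed, each client in $S_0$ sends the hash of its own first-ranked model.
\item After stage $r$, the server broadcasts the decoded hash value. Each client in $S_r$ adopts the first model in its ranking that has this value, or its first-ranked model if none does.
\item In stage $r=1,\dots,n$, the clients in $S_{r-1}$ send a fresh hash of their adopted model.
\item Finally, the clients in $S_n$ send the full index of their adopted model, and the server outputs it.
\end{enumerate}
Each stage uses an independent, uniformly random shared hash function.

\subsection{Imperfect CSI at the Clients}

Fix a set $\mc{U}$ of $M=\lceil e^{d/8}\rceil$ unit vectors in $\mathbb{R}^d$ with pairwise inner products at most $1/2$. Greedy selection from $\{\pm d^{-1/2}\}^d$ gives such a set, because each chosen vector excludes at most a fraction $e^{-d/8}$ of the cube.

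Messages are cut into packets of at most $d/8$ bits, and the values of a packet are mapped to distinct vectors $u\in\mc{U}$. To send $u$, client $i$ repeats
\begin{equation}\label{eq:tx}
\z_t^i=\sqrt{P_i}\,e^{-\mathrm{j}\arg\hh_t^i}\,u
\end{equation}
for several rounds. The server adds the real parts of its received signals and picks the packet value with the largest correlation. The channel is never inverted. This avoids the ratio $h_t^i/\hh_t^i$, whose second moment makes the bound in \cite{charles} infinite for Gaussian estimation errors.

\subsection{The Sample--Power Region}

We make three assumptions.

\begin{assum}[Bounded smooth loss]\label{a:loss}
For every $\xi$, the function $f(\cdot,\xi)$ satisfies $|f|\le1$ and $\|\nabla f\|\le1$ on $\mathbb{B}$, and its gradient is $1$-Lipschitz.
\end{assum}
\begin{assum}[Independent samples]\label{a:samples}
All samples are independent, and those of client $i$ have law $\mc{X}_i$.
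\end{assum}
\begin{assum}[Bounded heterogeneity]\label{a:het}
$|F_i(\x)-F(\x)|\le\zeta$ for all $i\in[m]$ and $\x\in\mathbb{B}$.
\end{assum}

The budgets $(\tau_i,E_i)_{i\in[m]}$ are \emph{achievable} if, for every loss satisfying Assumption~\ref{a:loss}, some protocol succeeds with probability at least $2/3$ on all instances satisfying Assumptions~\ref{a:samples} and~\ref{a:het}.

\begin{definition}\label{def:cascade}
Positive numbers $(\kappa_i,E_i)_{i\in[m]}$ \emph{cascade} if, for every $s\in[1,d]$, at least one of the following holds:
\begin{enumerate}
\item[(A)] $E(\{i:\kappa_i\le s\})\ge s$;
\item[(B)] $s<\kappa_i\le\min\{E_i,d\}$ for some $i$.
\end{enumerate}
\end{definition}

In (A), the clients that lack at most $s$ bits can together send $s$ bits. In (B), a single client can start the process above level $s$.

\begin{theorem}[Sample--power region]\label{thm:region}
There is an absolute constant $C$ with the following property. Let
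\[
\ell=\ln\frac{md(2+E_\Sigma)}{\epsilon},\qquad \lambda=\frac{C\ell^2}{\gamma^2},
\]
and suppose that $\zeta\le\epsilon$, $d\ge C\ell$ and $T\ge\lambda$.
\begin{enumerate}
\item[(a)] If $(\lambda\kappa_i,E_i/\lambda)_i$ cascade, then \alg{} achieves the budgets.
\item[(b)] If the budgets are achievable, even with perfect CSI everywhere, then $(\kappa_i/\lambda,\lambda E_i)_i$ cascade.
\end{enumerate}
\end{theorem}

Part (b) follows from a converse whose energy conditions lose only constants.

\begin{theorem}[Converse]\label{thm:converse}
There is an absolute constant $C_0\ge32$ with the following property. Let $\zeta\le\epsilon$, $T\ge\ln(100m)$ and
\[
C_0\ln\big(m(2+E_\Sigma)\big)\le b\le d/32 .
\]
Put $S=\{i:\kappa_i\le C_0b\}$, and suppose that
\[
E(S)\le b/64,\qquad \min\{E_i,d\}\le\kappa_i/C_0\quad\text{for all } i\notin S .
\]
Then there is a loss satisfying Assumption~\ref{a:loss} for which every protocol succeeds with probability at most $1/10$ on some instance satisfying Assumptions~\ref{a:samples} and~\ref{a:het}. This holds even if all parties know all channel gains in advance.
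\end{theorem}

\begin{proof}[Proof Sketch]
For achievability, the first choice of client $i$ has rank $\exp(\widetilde O(\kappa_i+\kappa_j))$ in the list of client $j$. A hash of about that many bits therefore identifies it.

For the converse, we arrange exponentially many candidate models in quality levels, each level $e^{b}$ times rarer than the one below. The candidates that look best to a client are then mostly ones that it overestimates. We use the channel in two ways. First, a client with little energy cannot steer the server to a candidate that it greatly overestimates. Second, if no client greatly overestimates the output, then better quality raises the chance of selection by too little to offset its rarity. Hence the output lies in the lowest level. Full proofs are in Section~\ref{sec:proof}.
\end{proof}

For symmetric clients the two bounds agree up to constants when $\epsilon$ and $\gamma$ are fixed.

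\begin{corollary}[Exchange rate]\label{cor:sym}
Let all clients have $\tau$ samples and the same energy, and let $\kappa$ be their common ambiguity. Suppose that $T\ge C\gamma^{-2}\ln^2(md/\epsilon)$ and
\[
C\ln(2md)\le\kappa\le\frac{d}{C\ln^2(1/\epsilon)} .
\]
Then the infimum $E^*$ of the achievable energies per client satisfies
\[
\Omega(1)\le\frac{E^*}{\dfrac{d}{m^2}+\dfrac{d^2}{\tau\epsilon^2}+\dfrac{d\zeta}{\epsilon}}\le O\Big(\frac{\ln^2(1/\epsilon)}{\gamma^2}\Big).
\]
\end{corollary}

The three terms are the costs of delivering the model, of disagreement due to sampling, and of disagreement due to heterogeneous data. Only the first falls with $m$. While the second dominates, halving the received power is offset by doubling the samples. In this sense the principle behind CHARLES is correct. Imperfect CSI costs at most a factor of order $\gamma^{-2}$ in these bounds and causes no error floor.

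The next corollary says which clients should draw the samples.

\begin{corollary}[Sample allocation]\label{cor:alloc}
In the setting of Theorem~\ref{thm:region}, let $\zeta=0$, $E_1\ge\dots\ge E_m$ and $E_1\ge1$. Put $W_0=0$, $W_j=E(\{1,\dots,j\})$ and
\[
\tau_j^*=\frac{d^2}{\epsilon^2\min\{W_j,d\}} .
\]
\begin{enumerate}
\item[(a)] The budgets are achievable if $W_m\ge\lambda d$ and $\tau_j\ge4\lambda^2\tau_j^*$ whenever $W_{j-1}<\lambda d$.
\item[(b)] If the budgets are achievable and $W_{j-1}<d/\lambda$, then the $j$-th largest sample count is at least $\tau_j^*/\lambda^2$.
\end{enumerate}
\end{corollary}

Finally, restrictions on $\zeta$ and on the sample counts cannot be avoided. The following are wireless versions of known bounds for hide-and-seek problems and set disjointness \cite{shamir,bgmnw,bjks}.

\begin{corollary}\label{cor:exp}
Let $T\ge\ln(100m)$. Suppose that either (i) $\tau_i\le cd/\epsilon^2$ for all $i$, or (ii) $\zeta\ge3\epsilon$ and $\max_i\alpha_i\le1/2$. Then achievable budgets satisfy $m(2+E_\Sigma)\ge ce^{cd}$.
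\end{corollary}

\section{Examples}\label{sec:examples}

Table~\ref{tab:orders} evaluates Corollary~\ref{cor:sym} for fixed $\epsilon$ and $\gamma$ as $d$ grows. In its first two columns, raising the number of clients from $d^{1/4}$ to $d$ does not change the order of the energy that each must spend.

\begin{table}[t]
\caption{Order of the least energy per client, from Corollary~\ref{cor:sym}.}
\label{tab:orders}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\tau=d^{5/4}$ & $\tau=d^{3/2}$ & $\tau=d^{7/4}$\\ \hline
$m=1$, $\zeta=0$ & $d$ & $d$ & $d$\\ \hline
$m=d^{1/4}$, $\zeta=0$ & $d^{3/4}$ & $d^{1/2}$ & $d^{1/2}$\\ \hline
$m=d$, $\zeta=0$ & $d^{3/4}$ & $d^{1/2}$ & $d^{1/4}$\\ \hline
$m=d$, $\zeta=\epsilon d^{-1/4}$ & $d^{3/4}$ & $d^{3/4}$ & $d^{3/4}$\\ \hline
\end{tabular}
\end{table}

Unequal sampling helps even when the links are equal. Let $\zeta=0$ and $m\le d^{1/4}$, and give each client energy $\widetilde\Theta(d/m^2)$, enough for Corollary~\ref{cor:alloc}(a). Equal sample counts then need $\widetilde\Omega(m^3d/\epsilon^2)$ samples in total. The allocation $\tau_j\propto1/j^2$ needs only $\widetilde O(m^2d/\epsilon^2)$.

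Convex losses behave differently. Let $\zeta\le\epsilon/4$. With $O(1/\epsilon^2)$ samples, projected stochastic gradient descent gives client $i$ a point $\x_i$ of expected local excess risk at most $\epsilon/100$. Each client sends $\x_i$ in place of $u$ in \eqref{eq:tx} for all $T$ rounds. The server thereby estimates the average of the $\x_i$, with weights proportional to $\gamma_i\sqrt{P_i}$, to mean squared error at most $\gamma^{-2}(1/T+d/E([m]))$. By convexity and Markov's inequality, projecting this estimate onto $\mathbb{B}$ succeeds with probability at least $2/3$ once $T\ge C/(\gamma\epsilon)^2$ and $E([m])\ge Cd/(\gamma\epsilon)^2$. For fixed $\epsilon$ and $\gamma$, energy $O(d/m^2)$ per client thus suffices with $O(1)$ samples.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to logarithmic factors, how local samples trade against transmit power in worst-case non-convex risk minimization over the air, when the local risks are close to the global one. The power gain of superposition is limited by how well the clients can agree on a model, and local samples improve that agreement. \alg{} takes exponential time, and our hard instances use samples of exponential description length. It remains open which structured model classes obey the same law, and whether a similar law holds for stationary points.

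\onecolumn
\allowdisplaybreaks

\section{Proof}\label{sec:proof}

\subsection{Two Lemmas for Achievability}

Introduce a virtual client $0$ with $\widehat F_0=F$, and define its distribution $q_0$ and its ranking in the same way as for the real clients. Put $\omega_0=0$ and
\begin{equation}\label{eq:omega}
\omega_i=\beta\zeta+\beta^2/\tau_i\le6400\ln^2(5/\epsilon)\,\kappa_i,\qquad i\in[m].
\end{equation}
The rank calculation in the next lemma is a form of the Poisson matching lemma \cite{la}.

\begin{lemma}\label{lem:rank}
Let $i,j\in\{0,\dots,m\}$. Let $U$ be the first-ranked model of client $i$, and let $N_j$ be the number of models that client $j$ ranks ahead of $U$. With $\chi=e^{32(\omega_i+\omega_j)}-1$,
\[
\Ex N_j\le\chi+\sqrt\chi\le2e^{32(\omega_i+\omega_j)} .
\]
If $\omega_i\le d$, then also $\Pb(F(U)>\min_{\mathbb{B}}F+\epsilon)\le1/100$.
\end{lemma}

\begin{proof}
Write $\psi_i(u)=\beta(F(u)-\widehat F_i(u))$ and $Z_i=\sum_uq_0(u)e^{\psi_i(u)}$, so that $q_i=q_0e^{\psi_i}/Z_i$. For $|\theta|\ge1$, Hoeffding's lemma and Assumption~\ref{a:het} give
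\[
\Ex e^{\theta\psi_i(u)}\le\exp\Big(|\theta|\beta\zeta+\frac{\theta^2\beta^2}{2\tau_i}\Big)\le e^{\theta^2\omega_i}.
\]
For such $\theta$ the map $z\mapsto z^\theta$ is convex, so Jensen's inequality gives $\Ex Z_i^\theta\le e^{\theta^2\omega_i}$. Apply H\"older's inequality with four equal exponents, jointly over the samples and $u\sim q_0$:
\begin{equation}\label{eq:chi}
1+\Ex\chi^2(q_i\|q_j)=\Ex\sum_uq_0(u)\,e^{2\psi_i(u)}\,e^{-\psi_j(u)}\,Z_i^{-2}\,Z_j\le e^{16\omega_i+4\omega_j+16\omega_i+4\omega_j}\le1+\chi .
\end{equation}

Now fix the samples and let $V=\min_ve_v/q_i(v)$. Then $U\sim q_i$, and $V$ is a standard exponential independent of $U$. Given $(U,V)$, the variables $e_v-q_i(v)V$ for $v\ne U$ are standard exponentials. Let $\rho=q_i/q_j$. Client $j$ ranks $v$ ahead of $U$ exactly when
\[
e_v-q_i(v)V<V\big(\rho(U)q_j(v)-q_i(v)\big).
\]
Writing $\mathrm{TV}$ for the total variation distance between $q_i$ and $q_j$, we obtain
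\[
\Ex[N_j\mid U]\le\sum_v\big(\rho(U)q_j(v)-q_i(v)\big)_+\le(\rho(U)-1)_++\mathrm{TV}.
\]
Moreover $\sum_uq_i(\rho-1)_+=\sum_uq_j(\rho-1)_+^2+\mathrm{TV}\le\chi^2(q_i\|q_j)+\mathrm{TV}$, and $2\,\mathrm{TV}\le\sqrt{\chi^2(q_i\|q_j)}$. Averaging over the samples and using \eqref{eq:chi} proves the first claim.

Let $\mc{H}$ be the set of net points with excess risk above $\epsilon$. Some net point has excess risk at most $\epsilon/2$, so $q_0(\mc{H})\le e^{D-\beta\epsilon/2}=e^{-39D}$. By Cauchy--Schwarz and \eqref{eq:chi} with $j=0$,
\[
\Pb(U\in\mc{H})^2\le q_0(\mc{H})e^{32\omega_i}\le e^{-7D}\le10^{-4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:link}
Suppose that the clients in $S$ hold the same packet of $k\le d/8$ bits. Suppose that the clients in a disjoint set $S'$ hold arbitrary packets, and that $E(S')\le(\gamma/32)^2E(S)$. If all of them use \eqref{eq:tx} for $R$ fresh rounds, the server decodes the packet of $S$ except with probability at most
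\[
2e^{-c\gamma^2R}+2^k\exp\Big(-\frac{\gamma^2R\,E(S)}{256\,T}\Big).
\]
\end{lemma}

\begin{proof}
Let $A=\sum_{i\in S}\sqrt{P_i}$ and $A'=\sum_{i\in S'}\sqrt{P_i}\le\gamma A/32$. The server forms $gu+\mathbf e+\mathbf n$, where $u$ is the correct vector, $\mathbf n\sim\mc{N}(\mathbf 0,\frac R2\mathbf I)$, and
\[
g=\sum_t\sum_{i\in S}\sqrt{P_i}\,\mathrm{Re}\big(h_t^ie^{-\mathrm{j}\arg\hh_t^i}\big),\qquad \|\mathbf e\|\le\sum_t\sum_{i\in S'}\sqrt{P_i}\,|h_t^i| .
\]
In both sums the terms for different rounds are independent. In the first they have mean at least $\gamma A$ and sub-Gaussian norm $O(A)$. In the second they have mean at most $A'$ and sub-Gaussian norm $O(A')$. By Hoeffding's inequality for sub-Gaussian variables, $g\ge\gamma RA/2$ and $\|\mathbf e\|\le2RA'\le\gamma RA/16$, except with probability $2e^{-c\gamma^2R}$.

On this event, every competing vector $u'$ satisfies
\[
\langle gu+\mathbf e,\,u-u'\rangle\ge g/2-2\|\mathbf e\|\ge\gamma RA/8 .
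\]
The variable $\langle\mathbf n,u-u'\rangle$ is centered Gaussian with variance at most $2R$. It overcomes this margin with probability at most $\exp(-\gamma^2RA^2/256)$. A union bound and $A^2=E(S)/T$ complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:region}(a)}

By \eqref{eq:omega}, $\omega_i\le\eta\gamma^2\lambda\kappa_i$, where $\eta\le1$ can be made any prescribed constant by taking $C$ large.

\emph{Schedule.} Call client $i$ a seed if $1<\lambda\kappa_i\le\min\{E_i/\lambda,d\}$. If there are seeds, appoint one with the largest ambiguity as the leader $i_*$, and set $s_0=\lambda\kappa_{i_*}$. Otherwise appoint no leader, and set $i_*=0$ and $s_0=1$. In both cases alternative (B) fails for $s\ge s_0$. Hence
\begin{equation}\label{eq:grow}
E(\{i:\lambda\kappa_i\le s\})\ge\lambda s\qquad\text{for all } s\in[s_0,d].
\end{equation}
Let $s_r=\min\{2^rs_0,d\}$, and let $n\le1+\log_2d$ be the first index with $s_n=d$. Put $S_r=\{i\in[m]:\lambda\kappa_i\le s_r\}$. Stage $r$ uses a hash of $k_r=\lceil100(s_r+\ell)\rceil$ bits.

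Let $U$ be the first-ranked model of $i_*$. Since $\omega_{i_*}\le s_0\le d$, Lemma~\ref{lem:rank} shows that $U$ has excess risk at most $\epsilon$ with probability at least $0.99$. It remains to show that the server outputs $U$.

\emph{Hash collisions.} For $j\in S_r$ we have $\omega_{i_*}+\omega_j\le2s_r$. The probability that $j$ ranks ahead of $U$ some model with the same stage-$r$ hash is therefore at most
\[
2^{-k_r}\,\Ex N_j\le2^{1-k_r}e^{64s_r}\le2^{1-100\ell}.
\]
The sum over all clients and stages is below $0.01$.

\emph{Start without a leader.} In this case $\omega_j\le\eta\gamma^2$ for $j\in S_0$. For small $\eta$, Lemma~\ref{lem:rank} gives $\Pb(N_j\ge1)\le\gamma/10^4$. By Markov's inequality, with probability at least $0.99$ the clients whose first choice differs from $U$ carry at most a fraction $\gamma/100$ of $\sum_{j\in S_0}\sqrt{E_j}$. They then qualify as the set $S'$ in Lemma~\ref{lem:link}. By \eqref{eq:grow}, the remaining clients of $S_0$ have joint energy at least $\lambda/2$.

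\emph{Transmission.} Each hash needs $O(1)$ packets, because $s_r,\ell\le d$. The final index needs $O(\ell)$ packets. Thus there are at most $C_1\ell$ packets in all, and we give each of them $R=\lfloor T/(C_1\ell)\rfloor\ge T/(2C_1\ell)$ rounds.

Suppose that no error has occurred before stage $r$. Then the senders that hold $U$ form a set $S$ with $E(S)\ge\lambda s_r/2$. For $r\ge1$ this follows from \eqref{eq:grow}. For $r=0$ it follows from the definition of a seed or from the previous paragraph. Consequently
\[
\gamma^2R\ge\frac{C\ell}{2C_1},\qquad \frac{\gamma^2R\,E(S)}{T}\ge\frac{C\ell s_r}{4C_1},
\]
while a packet has at most $k_r\le201\ell s_r$ bits. The same bounds hold for the packets of the final index, with $s_r$ replaced by $d$. For large $C$, Lemma~\ref{lem:link} bounds the total probability of a packet error by $0.01$.

If there is no collision, no failed start and no packet error, then by induction all clients in $S_r$ adopt $U$, and the server outputs $U$. The success probability is at least $0.96$. \qed

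\subsection{Two Lemmas for the Converse}

Since $\Ex e^{|h_t^i|^2/2}=2$, we have $\Pb(\sum_t|h_t^i|^2>4T)\le(2e^{-2})^T\le e^{-T}$. For $T\ge\ln(100m)$ it follows that, with probability at least $0.99$,
\begin{equation}\label{eq:fade}
\sum_t|h_t^i|^2P_i\le4E_i\qquad\text{for all } i.
\end{equation}
Fix channel gains that satisfy \eqref{eq:fade}. Also fix all channel estimates and all coins of the protocol. The received contribution $\mathbf v_t^i=h_t^i\z_t^i$ is then a deterministic function of client $i$'s input and of $\y_1,\dots,\y_{t-1}$, and $\|\mathbf v_t^i\|\le|h_t^i|\sqrt{P_i}$. This description allows everyone to know the gains.

To \emph{mute} a client is to replace its contributions by zero, leaving all other rules unchanged. A protocol with muted clients is again a protocol.

\begin{lemma}\label{lem:mute}
Let $\Pb$ be the joint law of the instance, the inputs and the received signals. Let $\Pb^S$ be this law when the clients in $S$ are muted. Then $\Pb(\mc{A})^2\le e^{8E(S)}\,\Pb^S(\mc{A})$ for every event $\mc{A}$.
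\end{lemma}

\begin{proof}
The likelihood ratio of $\mc{CN}(\boldsymbol\mu+\mathbf v,\mathbf I)$ to $\mc{CN}(\boldsymbol\mu,\mathbf I)$ has second moment $e^{2\|\mathbf v\|^2}$ under the latter law. Conditioning round by round, and then using Minkowski's inequality with \eqref{eq:fade}, gives
\[
\Ex^S\Big[\Big(\frac{d\Pb}{d\Pb^S}\Big)^2\Big]\le\exp\Big(2\sum_t\Big(\sum_{i\in S}|h_t^i|\sqrt{P_i}\Big)^2\Big)\le e^{8E(S)} .
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

The next lemma adapts the method of \cite{jayram,bgmnw} to our channel. Its bound is only polynomial in the energy.

\begin{lemma}\label{lem:hide}
Suppose that client $i$ has input $(Y_{iu})_{u\in\mc{U}}$ and that the server outputs $U\in\mc{U}$. Under $\Pb_0$, let all $Y_{iu}$ be independent, with laws $Q_{iu}$ on finite sets. Let $Q'_{iu}\le\Gamma Q_{iu}$ be probability distributions. Obtain $\Pb_u$ from $\Pb_0$ by replacing $Q_{iu}$ with $Q'_{iu}$ for this one $u$ and all $i$. Then
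\[
\sum_{u\in\mc{U}}\Pb_u(U=u)\le2+72\,m^3\,\Gamma E_\Sigma .
\]
\end{lemma}

\begin{proof}
Write $\w_t=\sum_i\w_t^i$ with independent $\w_t^i\sim\mc{CN}(\mathbf 0,\mathbf I/m)$, and let $\Pi=(\mathbf v_t^i+\w_t^i)_{i,t}$. This enlarged transcript determines every $\y_t$, and hence $U$. Comparing its conditional law with that of pure noise, and using the independence of the inputs, we have under $\Pb_0$
\begin{equation}\label{eq:info}
\sum_{i,u}I(Y_{iu};\Pi)\le I(Y;\Pi)\le m\sum_{i,t}\Ex_0\|\mathbf v_t^i\|^2\le4mE_\Sigma .
\end{equation}

Let $\Pb_{iu}$ be the law of $\Pi$ when only the entry $(i,u)$ is drawn from $Q'_{iu}$. Let $1+r_{iu}$ be its density with respect to the law of $\Pi$ under $\Pb_0$. The elementary bound $(1+r)\ln(1+r)-r\ge\frac13\min\{r^2,|r|\}$, the convexity of relative entropy and $Q'_{iu}\le\Gamma Q_{iu}$ give
\begin{equation}\label{eq:kl}
\tfrac13\Ex_0\min\{r_{iu}^2,|r_{iu}|\}\le\mathrm{KL}(\Pb_{iu}\|\Pb_0)\le\sum_yQ'_{iu}(y)\,\mathrm{KL}\big(\Pb_0(\cdot\mid Y_{iu}=y)\,\|\,\Pb_0\big)\le\Gamma\,I(Y_{iu};\Pi),
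\end{equation}
where all divergences are between laws of $\Pi$.

Given the inputs, the density of $\Pi$ is a product of $m$ positive factors, and the $i$-th factor depends only on $\Pi$ and the input of client $i$. The inputs of different clients are independent under $\Pb_0$ and under $\Pb_u$. Hence the likelihood ratio of $\Pi$ under $\Pb_u$ to $\Pb_0$ is $\Lambda_u=\prod_i(1+r_{iu})$.

For all $r_1,\dots,r_m\ge-1$ we claim that
\begin{equation}\label{eq:point}
1+\sum_ir_i-\min\Big\{2,\prod_i(1+r_i)\Big\}\le6m^2\sum_i\min\{r_i^2,|r_i|\}.
\end{equation}
Let $r_*=\max_i|r_i|$ and $\sigma=\sum_i|r_i|$. If $r_*\le1/(2m)$, the product is below $2$, and the left side is at most $e^\sigma-1-\sigma\le\sigma^2\le m\sum_ir_i^2$. Otherwise the left side is at most $1+mr_*\le3mr_*\le6m^2\min\{r_*^2,r_*\}$. This proves \eqref{eq:point}.

Since $\Ex_0\Lambda_u=1$ and $\Ex_0r_{iu}=0$, inequalities \eqref{eq:kl} and \eqref{eq:point} give
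\[
\Ex_0(\Lambda_u-2)_+=\Ex_0\Big[1+\sum_ir_{iu}-\min\{2,\Lambda_u\}\Big]\le18m^2\Gamma\sum_iI(Y_{iu};\Pi).
\]
Finally, $\Pb_u(U=u)\le2\,\Pb_0(U=u)+\Ex_0(\Lambda_u-2)_+$. Sum over $u$ and apply \eqref{eq:info}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\emph{Step 1: the loss.} For $\xi\in\{\pm1\}^{\mc{U}}$, define
\[
f(\x,\xi)=-\sum_{u\in\mc{U}}\xi_u\,\phi(\x-u),\qquad \phi(\x)=\tfrac1{32}\big(1-4\|\x\|^2\big)_+^2 .
\]
The points of $\mc{U}$ are at distance at least $1$ from one another, so the supports of the summands have disjoint interiors. On its support, $\nabla\phi(\x)=-\frac12(1-4\|\x\|^2)\x$. This gradient vanishes on the boundary, and the Hessian has eigenvalues in $[-\frac12,1]$. Thus Assumption~\ref{a:loss} holds.

Under $\mc{X}_i$, let the coordinates $\xi_u$ be independent with means $\theta_{iu}\ge0$, and put $\bar\theta_u=\sum_i\alpha_i\theta_{iu}$. Let $U$ be the point of $\mc{U}$ nearest to $\widehat\x$, with ties broken in a fixed way. Then $F(\widehat\x)\ge-\bar\theta_U/32$ and $\min_{\mathbb{B}}F=-\max_u\bar\theta_u/32$. So success implies
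\begin{equation}\label{eq:succ}
\bar\theta_U\ge\max_u\bar\theta_u-32\epsilon .
\end{equation}

\emph{Step 2: a random instance.} Put $J=\lfloor d/(16b)\rfloor\ge d/(32b)$ and $\delta=34\epsilon/J$. Then $\delta\le C_2\epsilon b/d$ with $C_2=1088$. Draw independent levels $a_u\in\{0,\dots,J\}$ with $\Pb(a_u=l)\propto e^{-bl}$, and let $\pi$ be the law of $a=(a_u)$.

Call a client $i\notin S$ \emph{biased} if $d\zeta/\epsilon\ge\kappa_i/2$. Let $K=\lfloor\zeta/\delta\rfloor$. For each biased client, draw independent offsets $k_{iu}\in\{0,\dots,K\}$ with $\Pb(k_{iu}=k)\propto e^{-bk/2}$. For all other clients put $k_{iu}=0$. Set
\[
\theta_{iu}=\delta(a_u+k_{iu})\in[0,35\epsilon]\subset[0,1/2].
\]
Since $\delta K\le\zeta$, every such instance satisfies Assumption~\ref{a:het}.

Each level equals $J$ with probability at least $\frac12e^{-d/16}$. So some level equals $J$, except with probability at most $\exp(-\frac12e^{d/16})$. In that case $\max_u\bar\theta_u\ge34\epsilon$, whereas $a_U=0$ gives $\bar\theta_U\le\zeta\le\epsilon$. By \eqref{eq:succ}, success then requires $a_U\ge1$.

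Let $Y_{iu}$ consist of the $u$-th coordinates of the $\tau_i$ samples of client $i$. For a biased client, append the number $a_u+k_{iu}$, which the protocol is free to ignore. Given $a$, all $Y_{iu}$ are independent. The law of $Y_{iu}$ depends only on $i$ and on $l=a_u$, and we denote it by $Q_i^l$.

\emph{Step 3: adjacent levels.} We claim that for $i\notin S$ and $1\le l\le J$ there is a set $B_i^l$ such that
\begin{equation}\label{eq:adj}
Q_i^l(B_i^l)\le e^{-c_1\kappa_i}\le\tfrac12,\qquad Q_i^l(y)\le e^{b/2}Q_i^{l-1}(y)\quad\text{for } y\notin B_i^l .
\end{equation}
Here $c_1$ does not depend on $C_0$, provided that $C_0$ is large. Recall that $\kappa_i>C_0b$.

If $i$ is biased, then $\zeta/\delta\ge\kappa_i/(2C_2b)\ge1$, so $K\ge\kappa_i/(4C_2b)$. Let $B_i^l$ be the set on which the appended number equals $l+K$. Its probability is at most $e^{-bK/2}\le e^{-\kappa_i/(8C_2)}$. Any other value $l+k$ arises at level $l-1$ from the offset $k+1\le K$. The samples have the same conditional law in both cases, so the likelihood ratio is $e^{b/2}$.

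If $i$ is not biased, then $d^2/(\tau_i\epsilon^2)\ge\kappa_i/2$, so $\tau_i\delta^2\le2C_2^2b^2/\kappa_i\le b/8$. Under $Q_i^l$, the variable $\ln(Q_i^l/Q_i^{l-1})$ is a sum of $\tau_i$ independent terms. Each term has absolute value at most $2\delta$. Its mean is a relative entropy, which is at most the corresponding $\chi^2$-divergence, and so at most $2\delta^2$. Let $B_i^l$ be the set on which the sum exceeds $b/2$. The sum has mean at most $b/4$, so Hoeffding's inequality gives
\[
Q_i^l(B_i^l)\le\exp\Big(-\frac{b^2}{128\,\tau_i\delta^2}\Big)\le\exp\Big(-\frac{\kappa_i}{256\,C_2^2}\Big).
\]
This proves \eqref{eq:adj}.

\emph{Step 4: the output is not greatly overestimated.} Fix the gains, estimates and coins as in the previous subsection, and mute $S$. For $i\notin S$, let
\[
\mc{A}_i=\{a_U\ge1,\ Y_{iU}\in B_i^{a_U}\}.
\]
If client $i$ is muted as well, then $U$ is independent of that client's input given $a$. Hence $\Pb^{S\cup\{i\}}(\mc{A}_i)\le e^{-c_1\kappa_i}$. Lemma~\ref{lem:mute}, applied to the protocol in which $S$ is already muted, gives $\Pb^S(\mc{A}_i)\le e^{4E_i-c_1\kappa_i/2}$. A union bound over $u\in\mc{U}$ also gives $\Pb^S(\mc{A}_i)\le e^{d-c_1\kappa_i}$. Since $\min\{E_i,d\}\le\kappa_i/C_0$, for $C_0\ge16/c_1$ we conclude that
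\begin{equation}\label{eq:bad}
\Pb^S(\mc{A}_i)\le e^{-c_1\kappa_i/4}\le e^{-b}.
\end{equation}

\emph{Step 5: shifting one level.} Let $\mc{G}$ be the event that $a_U\ge1$ and no $\mc{A}_i$ occurs. If $a_u<J$, let $a^{+u}$ be the vector $a$ with its $u$-th entry increased by one. Then $\pi(a^{+u})=e^{-b}\pi(a)$, and therefore
\[
\Pb^S(\mc{G})=e^{-b}\sum_a\pi(a)\sum_{u:\,a_u<J}\Pb^S\big(U=u,\ Y_{iu}\notin B_i^{a_u+1}\text{ for all } i\notin S\ \big|\ a^{+u}\big).
\]
Fix $a$, and apply Lemma~\ref{lem:hide} to the muted protocol with $Q_{iu}=Q_i^{a_u}$. For $i\notin S$ and $a_u<J$, let $Q'_{iu}$ be $Q_i^{a_u+1}$ conditioned on the complement of $B_i^{a_u+1}$. In all other cases let $Q'_{iu}=Q_{iu}$. By \eqref{eq:adj} we may take $\Gamma=2e^{b/2}$.

The inputs of muted clients do not affect $U$. So each term of the inner sum equals $\Pb_u(U=u)$ times the probability of the conditioning event, which is at most one. Thus
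\begin{equation}\label{eq:good}
\Pb^S(\mc{G})\le e^{-b}\big(2+144\,m^3e^{b/2}E_\Sigma\big).
\end{equation}

\emph{Step 6: conclusion.} By \eqref{eq:bad}, \eqref{eq:good} and $b\ge C_0\ln(m(2+E_\Sigma))$,
\[
\Pb^S(a_U\ge1)\le(m+2)e^{-b}+144\,m^3E_\Sigma e^{-b/2}\le e^{-b/4}.
\]
Lemma~\ref{lem:mute} and $E(S)\le b/64$ now give $\Pb(a_U\ge1)\le e^{-b/16}$. Averaged over the gains, estimates, coins and instance, the success probability is at most
\[
0.01+\exp\big(-\tfrac12e^{d/16}\big)+e^{-b/16}\le1/10
\]
for large $C_0$. The same bound therefore holds for some instance. \qed

\subsection{Proof of Theorem~\ref{thm:region}(b)}

Suppose that $(\kappa_i/\lambda,\lambda E_i)_i$ fail to cascade at some $s\in[1,d]$. This means that
\[
E(\{i:\kappa_i\le\lambda s\})<s/\lambda,\qquad \min\{\lambda E_i,d\}<\kappa_i/\lambda\quad\text{whenever }\kappa_i>\lambda s .
\]
Take $b=\max\{s/32,C_0\ell\}$. For large $C$, this value lies in the range of Theorem~\ref{thm:converse}, $T\ge\ln(100m)$, and $C_0b\le\lambda s$. Hence $E(S)<s/\lambda\le b/64$. If $C_0b<\kappa_i\le\lambda s$, then $E_i<s/\lambda\le b<\kappa_i/C_0$. If $\kappa_i>\lambda s$, then $\min\{E_i,d\}<\kappa_i/\lambda\le\kappa_i/C_0$. So Theorem~\ref{thm:converse} applies, and the budgets are not achievable. \qed

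\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Let $E$ be the common energy. Since $\kappa\le d$, we have $\zeta\le\epsilon$. For the lower bound we may assume $E\le d$, so that $\ln(m(2+E_\Sigma))=O(\ln(2md))$. If $E\le\kappa/C_0$, apply Theorem~\ref{thm:converse} with $b=\kappa/(2C_0)$, for which $S$ is empty. If $E\le d/(2048m^2)$, apply it with $b=d/32$, for which $S=[m]$. Hence $E^*\ge\max\{\kappa/C_0,\ d/(2048m^2)\}$.

For the upper bound, run \alg{} with client $1$ as the leader, $n=0$ and $S_0=[m]$. By \eqref{eq:omega}, the common value $\omega$ of the $\omega_i$ is at most $d$. Use a hash of
\[
k=\lceil100(\omega+\ln(2md))\rceil=O\big(\kappa\ln^2(1/\epsilon)\big)=O(d)
\]
bits. By Lemma~\ref{lem:rank}, with probability at least $0.98$ the leader's model has excess risk at most $\epsilon$ and no client meets a collision. Divide half of the rounds among the $O(1)$ packets of the hash. Divide the other half among the $O(\ln(1/\epsilon))$ packets of the index. By Lemma~\ref{lem:link}, all packets are decoded with probability at least $0.99$ once $\gamma^2E$ exceeds a large constant times $k+d\ln(1/\epsilon)/m^2$.
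\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alloc}]
(a) Let $n$ be the first index with $W_n\ge\lambda d$. For $j\le n$ the hypothesis gives $\lambda\kappa_j\le\min\{W_j/(4\lambda),d\}$. The energies are sorted, so $W_j\le4W_{j-1}$ for $j\ge2$.

Fix $s\in[1,d]$, and let $j\le n$ be the first index with $\lambda\kappa_j>s$. If there is none, (A) holds for $(\lambda\kappa_i,E_i/\lambda)_i$ because $W_n/\lambda\ge d$. If $j=1$, then (B) holds with client $1$. If $j\ge2$, then (A) holds because $W_{j-1}/\lambda\ge\lambda\kappa_j>s$. Now apply Theorem~\ref{thm:region}(a).

(b) Apply Theorem~\ref{thm:region}(b) at $s=\min\{\lambda W_j,d\}\ge1$. Alternative (B) is impossible, since $\min\{\lambda E_i,d\}\le s$ for all $i$. So the set $\{i:\kappa_i\le\lambda s\}$ has joint energy at least $s/\lambda>W_{j-1}$, and it must contain at least $j$ clients. Each of them satisfies $d^2/(\tau_i\epsilon^2)\le\lambda^2\min\{W_j,d\}$.
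\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
(i) Restrict to instances with $\zeta=0$. For $c<1/C_0$, every $\kappa_i$ exceeds $C_0d$. With $b=d/32$, the set $S$ in Theorem~\ref{thm:converse} is empty and both energy conditions hold. So achievability forces $C_0\ln(m(2+E_\Sigma))>d/32$.

(ii) Use the loss of Step 1 with $\theta_{iu}=96\epsilon\,k_{iu}$ and $k_{iu}\in\{0,1\}$, so that $|F_i-F|\le3\epsilon$. Choose $u_*\in\mc{U}$ uniformly and set $k_{iu_*}=1$ for all $i$. Let all other $k_{iu}$ be independent with mean $M^{-2/3}$.

Except with probability $m^2M^{-1/3}$, each $u\ne u_*$ has $k_{iu}=1$ for at most one $i$, and hence $\bar\theta_u\le48\epsilon$. By \eqref{eq:succ}, success then requires $U=u_*$. Append $k_{iu}$ to the input $Y_{iu}$, and apply Lemma~\ref{lem:hide} with $\Gamma=M^{2/3}$, where $\Pb_0$ has no planted point. The success probability is at most
\[
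0.01+m^2M^{-1/3}+2M^{-1}+72\,m^3E_\Sigma M^{-1/3}.
\]
Since $M\ge e^{d/8}$, this can reach $2/3$ only if $m(2+E_\Sigma)\ge ce^{cd}$.
\end{proof}

\end{document}
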